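\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mv}[1]{\langle #1\rangle}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bx}{\boldsymbol{\xi}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ARS}{A_{\mathrm{RS}}}

\title{The relativistic Hopfield network at high storage\\ without interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the formula of Agliari, Alemanno, Barra and Fachechi for the replica-symmetric pressure of the ``relativistic'' Hopfield network with extensively many patterns. The pressure is the gain from adding one neuron plus the load times the gain from adding one pattern. Under such small changes the square root in the cost function can be linearized, so both gains are simple Gaussian integrals. No complex integral representation, interpolating system or saddle-point evaluation is needed. As in the original work, replica symmetry is assumed, but here only for three observables of the network itself. The argument covers Boolean patterns directly, and also shows that the limiting order parameters solve the self-consistency equations.
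\end{abstract}

\section{Introduction}

Associative memories whose neurons interact in groups larger than pairs have become a meeting point of machine learning and statistical mechanics \cite{KH}. They call for methods reaching beyond the quadratic cost function of the Hopfield model \cite{Hopfield}, whose replica-symmetric (RS) theory is due to Amit, Gutfreund and Sompolinsky \cite{AGS}. For that classical model the RS solution has been derived by interpolation \cite{BGG} and proved in parts of the phase diagram \cite{BG,Tala,TalaBook}. Recently, the existence and the value of its limiting pressure have been obtained for all parameters through the theory of non-convex spin glasses \cite{BD,ABCHIM} (see also \cite{CCM}).

The ``relativistic'' network \cite{BBF} replaces the quadratic cost function by a square root, and so contains interactions of every even order. It was first solved at low storage \cite{BBF,ABN}. The main theorem of Agliari, Alemanno, Barra and Fachechi \cite[Theorem 2]{AABF} gives its RS pressure and self-consistency equations at high storage, where $N$ neurons hold $P=\alpha N$ patterns. Their proof removes the square root with a Dirac delta, whose conjugate variable is integrated along the imaginary axis. It continues with a Hubbard--Stratonovich transformation, an appeal to universality, an interpolation with $N+P$ auxiliary fields and five tunable constants, and a saddle-point evaluation. The only other derivation we know is the replica computation in the appendix of the same paper.

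Here we prove that theorem by growing the network one neuron or one pattern at a time. The quantity under the square root is of order $N^2$, and each step changes it by order $N$. Hence only the slope of the square root matters, and this slope is the parameter $K$ of \cite{AABF}. What remains is one integration by parts, two Gaussian integrals and a telescoping sum. No result on the classical model is used.

The tools are known ones. The cavity method is described in \cite{MPV}, and summing cavity increments to obtain a pressure is the scheme of Aizenman, Sims and Starr \cite{ASS}. The closest precedent is the work of Pastur, Shcherbina and Tirozzi \cite{PST}, who derived the RS equations of the classical model from self-averaging of the Edwards--Anderson parameter. Relations among overlaps obtained by integration by parts, and the Gaussian law of cavity fields, are central to Talagrand's approach \cite{Tala,TalaBook}. We use test functions as in Stein's method \cite{Chatterjee}, truncate and compare moments as in \cite{Panchenko}, and treat Boolean entries as in \cite{CH}. Our contribution is to combine these ideas into a short proof for the relativistic model.

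The paper is organized in the following way. Sec.~\ref{sec:model} introduces the network and the RS assumption, and Sec.~\ref{sec:proof} proves the theorem. Sec.~\ref{sec:sc} adds that the true order parameters satisfy the self-consistency equations, and Sec.~\ref{sec:concl} concludes. Appendix~\ref{app:bool} contains an error estimate needed only for Boolean patterns.

\section{The relativistic Hopfield network and its order parameters}\label{sec:model}

\begin{Definition}
Fix $\alpha,\beta,\lambda>0$. Let $\bx^1,\dots,\bx^P\in\mathbb R^N$ be patterns with independent entries. The entries of the signal $\bx^1$ are Boolean, that is, uniform on $\{-1,+1\}$. Those of the noise $\bx^2,\dots,\bx^P$ are either all Boolean or all standard Gaussian. For $\bs\in\{-1,+1\}^N$, the Mattis magnetizations and the cost function are
\begin{equation}
m_\mu:=\frac{\bx^\mu\cdot\bs}{N},\qquad
H_{N,P}(\bs):=-\frac N\lambda\sqrt{1+\lambda X_N},\qquad\text{where }X_N:=\sum_{\mu=1}^Pm_\mu^2 .
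\end{equation}
\end{Definition}

\begin{Definition}
Fix a deterministic sequence $h_i\in[-1,1]$ with $h_i\to0$, for instance $h_i\equiv0$. The partition function and the quenched pressure are
\begin{equation}
Z_{N,P}:=\sum_{\bs}\exp\Big(-\beta H_{N,P}(\bs)+\sum_{i=1}^Nh_i\xi_i^1\sigma_i\Big),\qquad
A_{N,P}:=\frac1N\E\log Z_{N,P}.
\end{equation}
We write $\omega$ for the Boltzmann state, $\Omega$ for its product over replicas $\bs^{(1)},\bs^{(2)},\dots$, and $\mv{\cdot}:=\E\,\Omega(\cdot)$. Convergence in probability or in law refers to $\mv{\cdot}$. In the thermodynamic limit, $N\to\infty$ with $P=\alpha N$ up to rounding, namely $|P-\alpha N|\le1+\alpha$.
\end{Definition}

\begin{Definition}\label{def:RS}
Let $q_{ac}:=\bs^{(a)}\cdot\bs^{(c)}/N$. The network is replica symmetric if there are constants $m,q,X$ such that, in the thermodynamic limit,
\begin{equation}\label{RS}
\mv{(m_1-m)^2}\to0,\qquad\mv{(q_{12}-q)^2}\to0,\qquad\mv{(X_N-X)^2}\to0 .
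\end{equation}
With Boolean noise we also require that no pattern other than $\bx^1$ is retrieved:
\begin{equation}\label{single}
\mv{\max\nolimits_{\mu\ge2}m_\mu^2}\to0 .
\end{equation}
\end{Definition}

\begin{Remark}
In \cite[Definition 8 and Remark 7]{AABF}, vanishing fluctuations are assumed for six order parameters at every point $t\in[0,1]$ of an interpolation. Condition \eqref{RS} retains three of them, at the endpoint $t=1$ only. That paper also assumes single-pattern retrieval, and on this basis replaces Boolean noise by Gaussian noise before computing. Our Gaussian case is therefore the system computed there. Our Boolean case, in which \eqref{single} expresses single-pattern retrieval, makes the replacement unnecessary.
\end{Remark}

\begin{Remark}
The fields $h_i$ change $A_{N,P}$ by at most $N^{-1}\sum_{i\le N}|h_i|\to0$. We allow them because, without a field to select a state, the symmetry $\bs\to-\bs$ forces $m=q=0$ in \eqref{RS}.
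\end{Remark}

\section{The quenched pressure via two cavity steps}\label{sec:proof}

From now on the network is assumed replica symmetric. Note that $q\in[0,1]$, since $\mv{q_{12}}=N^{-1}\sum_i\E\,\omega(\sigma_i)^2$. We first describe the noise (Lemma~\ref{lem:noise}) and give a rule for passing to the limit (Lemma~\ref{lem:limit}). We then compute the two increments (Proposition~\ref{prop:steps}) and add them up (Theorem~\ref{thm:main}).

\begin{Definition}
We set
\begin{equation}
K_N:=\frac1{\sqrt{1+\lambda X_N}},\qquad K:=\frac1{\sqrt{1+\lambda X}},\qquad b:=\beta K,\qquad D:=1-b(1-q),
\end{equation}
so that $0<K_N\le1$ and $K_N\to K$ in probability. The noise is measured by
\begin{equation}
r_{ac}:=\sum_{\mu\ge2}m_\mu^{(a)}m_\mu^{(c)},\qquad y:=\sqrt N\,m_P .
\end{equation}
\end{Definition}

\begin{Lemma}\label{lem:noise}
We have $D>0$. Moreover, with $r:=\alpha q/D^2$ and $s:=\alpha(1-q)/D$,
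\[
\text{\rm(i) }X=m^2+r+s,\qquad
\text{\rm(ii) }r_{12}\to r\text{ in probability},\qquad
\text{\rm(iii) }\lim_{L\to\infty}\limsup_{N\to\infty}\mv{y^2\mathbf 1_{|y|\ge L}}=0 .
\]
\end{Lemma}

\begin{proof}
If a bounded observable $O$ is invariant under permutations of the noise patterns, then symmetry and the Cauchy--Schwarz inequality give
\begin{equation}\label{sym}
\mv{O\,y^{(a)}y^{(c)}}=\tfrac N{P-1}\mv{O\,r_{ac}},\qquad
\mv{|O\,y^{(a)}y^{(c)}|}\le\tfrac N{P-1}\mv{O^2}^{1/2}\mv{X_N^2}^{1/2}.
\end{equation}
Take smooth functions $\phi,g$ with $\phi(0)=0$ and $\phi',\phi'',g,g',g''$ bounded, and put
\[
\Psi:=\phi(y^{(1)})g(r_{12}),\qquad U_a:=\mv{y^{(a)}\Psi},\qquad V:=\mv{\phi'(y^{(1)})g(r_{12})}.
\]
The $U_a$ are bounded by \eqref{sym}. Write $y^{(a)}=N^{-1/2}\sum_i\xi_i^P\sigma_i^{(a)}$ and integrate by parts in each $\xi_i^P$. Since $\partial(-H_{N,P})/\partial\xi_i^P=K_Ny\sigma_i/\sqrt N$, we get for $a=1,2$
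\begin{equation}\label{ibp}
U_a=\mv{q_{a1}\phi'(y^{(1)})g(r_{12})}
+\beta\big\langle\Psi\big(q_{a1}K_N^{(1)}y^{(1)}+q_{a2}K_N^{(2)}y^{(2)}-2q_{a3}K_N^{(3)}y^{(3)}\big)\big\rangle+o(1).
\end{equation}
For Gaussian noise the $o(1)$ is exactly $N^{-1}\mv{\phi(y^{(1)})g'(r_{12})(q_{a1}y^{(2)}+q_{a2}y^{(1)})}=O(1/N)$. Boolean noise adds a vanishing error, bounded in Appendix~\ref{app:bool}. By \eqref{sym} we may replace each $q_{ac}$ and $K_N^{(c)}$ by its limit:
\begin{equation}\label{system}
\begin{aligned}
U_1&=V+b\,(U_1+qU_2-2qU_3)+o(1),\\
U_2&=qV+b\,(qU_1+U_2-2qU_3)+o(1).
\end{aligned}
\end{equation}
Subtracting,
\begin{equation}\label{diff}
D\,(U_1-U_2)=(1-q)V+o(1).
\end{equation}
For $\phi(y)=y$ and $g=1$ we have $V=1$ and $U_1-U_2=\E[\omega(y^2)-\omega(y)^2]\ge0$. Thus $D>0$ if $q<1$, while $D=1$ if $q=1$. Whenever $g=1$ we have $U_3=U_2$, so the second line of \eqref{system} reads $DU_2=qV+bq(U_1-U_2)+o(1)=qV/D+o(1)$. Together with \eqref{diff}, this gives
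\begin{equation}\label{stein}
\alpha\mv{y\phi(y)}=(r+s)\mv{\phi'(y)}+o(1).
\end{equation}
The three claims now follow from three choices of test functions.

(i) Take $\phi(y)=y$ in \eqref{stein}. Then $\mv{r_{11}}\to r+s$ by \eqref{sym}, while $r_{11}=X_N-m_1^2\to X-m^2$ in $L^2$.

(ii) Take $\phi(y)=y$ and $g(x)=\tanh(x-r)$ in \eqref{diff}. Then $\mv{(r_{11}-r_{12}-s)g(r_{12})}\to0$ by \eqref{sym}. In view of (i), this says that $\mv{(r_{12}-r)\tanh(r_{12}-r)}\to0$.

(iii) Take $\phi(y)=y-L\tanh(y/L)$ in \eqref{stein}. Here $y\phi(y)\ge\frac12y^2\mathbf 1_{|y|\ge2L}$ and $\phi'(y)\le y^2/L^2$, and $\mv{y^2}$ is bounded.
\end{proof}

Enlarging the network brings in a vector $\be$ of fresh pattern entries. It multiplies the partition function by $\omega(e^\Delta)$, for some gain $\Delta(\bs)$, and the law of $\bs$ becomes $\omega'(\cdot):=\omega(\cdot\,e^\Delta)/\omega(e^\Delta)$. Below, $\E$ also averages over $\be$, and $J,W,W_1,W_2,\dots$ are independent standard Gaussians.

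\begin{Lemma}\label{lem:limit}
Suppose that $\Delta\ge-1$, that $(\Delta(\bs^{(a)}))_{a\le n}$ converges in law to $(G(J,W_a))_{a\le n}$ for every $n$, and that
\begin{equation}\label{tail}
\lim_{L\to\infty}\limsup_{N\to\infty}\E\,\omega'\big((\Delta-L)_+\big)=0 .
\end{equation}
Then $\E\log\omega(e^\Delta)\to\E_J\log\E_We^{G(J,W)}$.
\end{Lemma}

\begin{proof}
The variable $\omega(e^{\Delta\wedge L})$ lies in $[e^{-1},e^L]$. Its $n$-th moment is $\mv{\prod_{a\le n}e^{\Delta(\bs^{(a)})\wedge L}}$, which tends to the $n$-th moment of $\E_We^{G\wedge L}$. Polynomial approximation of the logarithm gives $\E\log\omega(e^{\Delta\wedge L})\to\E_J\log\E_We^{G\wedge L}$. By Jensen's inequality,
\[
0\le\log\omega(e^\Delta)-\log\omega(e^{\Delta\wedge L})=-\log\omega'\big(e^{-(\Delta-L)_+}\big)\le\omega'\big((\Delta-L)_+\big).
\]
Let $L\to\infty$, using \eqref{tail} and monotone convergence.
\end{proof}

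The convergence in law will come from the central limit theorem, in the following form. Let $\bw(\bs)$ be a vector that does not depend on $\be$, with $\bw^{(a)}\cdot\bw^{(c)}\to\rho+\rho'\delta_{ac}$ in probability, where $\rho,\rho'\ge0$. Then
\begin{equation}\label{clt}
(\be\cdot\bw^{(a)})_{a\le n}\to(\sqrt\rho\,J+\sqrt{\rho'}\,W_a)_{a\le n}\quad\text{in law}.
\end{equation}
For Gaussian $\be$, the left side is conditionally Gaussian with converging covariance. For Boolean $\be$ the same limit holds if $\max_j|w_j|\to0$ in probability, by comparing characteristic functions with $|\cos x-e^{-x^2/2}|\le x^4$.

\begin{Proposition}\label{prop:steps}
In the thermodynamic limit,
\begin{align}
\E\log\frac{Z_{N,P+1}}{Z_{N,P}}&\to B_{\rm pat}:=\frac{bq}{2D}-\frac12\log D,\label{Bpat}\\
\E\log\frac{Z_{N+1,P}}{Z_{N,P}}&\to B_{\rm neu}:=\frac b\lambda+\frac{\alpha b}{2D}+\E_J\log2\cosh\big(bm+b\sqrt r\,J\big).\label{Bneu}
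\end{align}
\end{Proposition}

\begin{proof}
We have $-\lambda H_{N,P}=\sqrt{N^2+\lambda\sum_\mu(\bx^\mu\cdot\bs)^2}=N/K_N$. If the quantity under the root changes by $2\lambda NS$, then $-H_{N,P}$ changes by
\begin{equation}\label{Gamma}
\Gamma(S):=\frac{2K_NS}{1+\sqrt{1+2\lambda K_N^2S/N}}\le K_NS .
\end{equation}
Clearly $\Gamma(S)$ has the sign of $S$, and $\Gamma(S)-KS\to0$ in probability whenever $S$ is tight.

\emph{Adding a pattern.} Let $\be=\bx^{P+1}$ and $y=\be\cdot\bs/\sqrt N$. Then $\Delta=\beta\Gamma(y^2/2)$, so $0\le\Delta\le\beta y^2/2$. Hence \eqref{tail} follows from Lemma~\ref{lem:noise}(iii) for the enlarged network. By \eqref{clt} with $\bw=\bs/\sqrt N$, Lemma~\ref{lem:limit} applies with
\[
G=\frac b2\big(\sqrt q\,J+\sqrt{1-q}\,W\big)^2 .
\]
Since $D>0$, we have $\E_We^G=D^{-1/2}e^{bqJ^2/(2D)}$, which gives \eqref{Bpat}.

\emph{Adding a neuron.} Write $\sigma_{N+1}=\epsilon\,\xi^1_{N+1}$ and $\eta_\mu=\xi^1_{N+1}\xi^\mu_{N+1}$. Thus $\eta_1=1$, and the other $\eta_\mu$ are distributed as independent noise entries. Expanding the squares gives $S=c_N+\epsilon u$, where
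\[
u:=\sum_{\mu=1}^P\eta_\mu m_\mu,\qquad c_N:=\frac1\lambda+\frac{1+\lambda|\be|^2}{2\lambda N}\to\frac1\lambda+\frac\alpha2\quad\text{in probability}.
\]
Therefore
\begin{equation}\label{neuron}
\Delta=\log\sum_{\epsilon=\pm1}e^{\beta\Gamma(c_N+\epsilon u)+\epsilon h_{N+1}},\qquad-1\le\Delta\le2+\beta c_N+\beta K_N|u|,
\end{equation}
where the lower bound holds because one of $c_N\pm u$ is positive. As $K_N^2X_N\le1/\lambda$, we have $\E_{\be}e^{tK_Nu}\le e^{|t|+t^2/(2\lambda)}$ for all real $t$. Also $\E e^{t|\be|^2/N}\to e^{t\alpha}$. So $\limsup\mv{e^{2\Delta}}<\infty$, and \eqref{tail} follows from $\omega'((\Delta-L)_+)\le e^{1-L}\omega(e^{2\Delta})$.

By Lemma~\ref{lem:noise}(i)--(ii), and \eqref{single} in the Boolean case, we may use \eqref{clt} with $\bw=(m_\mu)_{\mu\ge2}$, $\rho=r$ and $\rho'=s$. Thus Lemma~\ref{lem:limit} applies with
\[
G=\frac b\lambda+\frac{\alpha b}2+\log2\cosh\big(bm+b\sqrt r\,J+b\sqrt s\,W\big).
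\]
Averaging over $W$ removes $W$ from the hyperbolic cosine and produces a factor $e^{b^2s/2}$. Since $\alpha b+b^2s=\alpha b/D$, we obtain \eqref{Bneu}.
\end{proof}

\begin{Theorem}[{\cite[Theorem 2]{AABF}}]\label{thm:main}
Let $\alpha,\beta,\lambda>0$ and let the network, with Boolean or Gaussian noise, be replica symmetric. Put $p:=bq/D^2$. Then $A_{N,P}$ converges in the thermodynamic limit to
\begin{equation}\label{main}
\begin{aligned}
\ARS={}&\log2-\frac{\beta K}2m^2-\frac{\alpha\beta K}2p(1-q)-\frac{\beta KX}2+\frac\beta\lambda\sqrt{1+\lambda X}
+\frac\alpha2\,\frac{\beta Kq}{1-\beta K(1-q)}\\
&+\E_J\log\cosh\big(\beta Km+J\sqrt{\alpha\beta Kp}\big)-\frac\alpha2\log\big[1-\beta K(1-q)\big].
\end{aligned}
\end{equation}
The stationarity conditions of \eqref{main} in its five order parameters are
\begin{gather}
K=\frac1{\sqrt{1+\lambda X}},\quad
p=\frac{\beta Kq}{[1-\beta K(1-q)]^2},\quad
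X=m^2+\alpha p(1-q)+\frac\alpha{1-\beta K(1-q)},\label{sc1}\\
m=\E_J\tanh\big(\beta Km+J\sqrt{\alpha\beta Kp}\big),\qquad
q=\E_J\tanh^2\big(\beta Km+J\sqrt{\alpha\beta Kp}\big).\label{sc2}
\end{gather}
\end{Theorem}

\begin{proof}
Pass from size $(N,\lceil\alpha N\rceil)$ to size $(N+1,\lceil\alpha(N+1)\rceil)$ by adding one neuron and then the missing patterns. All the sizes visited satisfy $|P-\alpha N|\le1+\alpha$, and any other such size is a bounded number of pattern steps away. Starting from a fixed size, we reach $(N,P)$ in $N+O(1)$ neuron steps and $\alpha N+O(1)$ pattern steps. Summing the increments of Proposition~\ref{prop:steps},
\begin{equation}\label{sum}
A_{N,P}\to B_{\rm neu}+\alpha B_{\rm pat}.
\end{equation}
To recognize \eqref{main}, note that $b^2r=\alpha bp$ and, as $b(1-q)=1-D$,
\begin{equation}\label{rs}
r+s=\alpha p(1-q)+\alpha/D .
\end{equation}
Also $\frac\beta\lambda\sqrt{1+\lambda X}=\frac b\lambda+bX$. By Lemma~\ref{lem:noise}(i), the four terms following $\log2$ in \eqref{main} therefore add up to
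\[
\frac b\lambda+\frac b2\big[X-m^2-\alpha p(1-q)\big]=\frac b\lambda+\frac{\alpha b}{2D},
\]
and \eqref{sum} coincides with \eqref{main}.

Finally, regard $m,q,p,X,K$ as free variables, with $K>0$, $D>0$ and $p\ge0$. Let $M$ and $Q$ denote the right sides in \eqref{sc2}. Differentiating, and integrating by parts in $J$, we find
\begin{gather*}
\partial_m\ARS=b(M-m),\qquad\partial_p\ARS=\tfrac{\alpha b}2(q-Q),\qquad\partial_q\ARS=\tfrac{\alpha b}2\big(p-bq/D^2\big),\\
\partial_X\ARS=\tfrac\beta2\big[(1+\lambda X)^{-1/2}-K\big],\qquad
\partial_K\ARS=\tfrac\beta2\big[2mM-m^2+\alpha p(q-Q)+r+s-X\big].
\end{gather*}
By \eqref{rs}, these vanish together exactly when \eqref{sc1} and \eqref{sc2} hold.
\end{proof}

\section{Self-consistency of the limiting order parameters}\label{sec:sc}

In \cite{AABF}, equations \eqref{sc1}--\eqref{sc2} are obtained by imposing stationarity. The neuron step gives a little more: stationarity is itself a consequence of replica symmetry.

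\begin{Corollary}
The limits $m,q,X$ in \eqref{RS}, with $K$ and $p$ as above, solve \eqref{sc1} and \eqref{sc2}.
\end{Corollary}

\begin{proof}
Equations \eqref{sc1} hold by the definitions, Lemma~\ref{lem:noise}(i) and \eqref{rs}. In the neuron step, let $T(\bs)\in[-1,1]$ be the conditional mean of $\epsilon$ given $\bs$. By \eqref{neuron}, $T-\tanh(bu)\to0$ in probability. The Boltzmann mean of $\xi^1_{N+1}\sigma_{N+1}$ is $\omega'(T)=\omega(Te^\Delta)/\omega(e^\Delta)$. Replacing $\Delta$ by $\Delta\wedge L$ changes this ratio by at most $2\omega'((\Delta-L)_+)$. After the replacement, numerator and denominator are bounded, the denominator is at least $e^{-1}$, and their joint moments converge as in Lemma~\ref{lem:limit}. Letting $L\to\infty$, we get, with $\theta:=bm+b\sqrt r\,J$,
\[
\omega'(T)\to\frac{\E_W\sinh(\theta+b\sqrt s\,W)}{\E_W\cosh(\theta+b\sqrt s\,W)}=\tanh\theta\quad\text{in law}.
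\]
The sites are exchangeable apart from their fields, and swapping $h_i$ with $h_N$ changes the Boltzmann exponent by at most $2|h_i-h_N|$. Hence $\E\,\omega(\xi_i^1\sigma_i)^k=\E\,\omega(\xi_N^1\sigma_N)^k+O(|h_i-h_N|)$ for $k=1,2$. Averaging over $i$ gives $\mv{m_1}\to\E_J\tanh\theta$ and $\mv{q_{12}}\to\E_J\tanh^2\theta$, which is \eqref{sc2}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The RS pressure of the relativistic Hopfield network is the sum \eqref{sum} of two one-body contributions. The interactions of higher order act through the single number $K$: by \eqref{Gamma}, a new neuron or pattern couples to the network as it would in a classical Hopfield model at inverse temperature $\beta K$. This explains why the equations for $m$, $q$ and $p$ are those of \cite{AGS} at a rescaled temperature.

Like the theorem of \cite{AABF}, our result is conditional on replica symmetry. We have not determined the region where that assumption holds, nor revisited the separate fluctuation analysis of that paper. The assumption now involves only the network under study, at the given values of $\alpha$, $\beta$ and $\lambda$.

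\appendix
\section{Boolean noise via approximate integration by parts}\label{app:bool}

We prove \eqref{ibp} for Boolean noise. Fix $a\in\{1,2\}$ and a site $i$, and regard $F:=\Omega(\sigma_i^{(a)}\Psi)$ as a function of $x=\xi_i^P\in[-1,1]$, all other entries being frozen. In this appendix primes denote derivatives in $x$, and $C$ depends only on $\beta,\phi,g$. For Boolean $x$,
\begin{equation}\label{boolibp}
\E_x[xF(x)]-\E_x[F'(x)]=-\frac12\int_{-1}^1xF''(x)\,dx .
\end{equation}
Let $\ell:=-\beta[H_{N,P}(\bs^{(1)})+H_{N,P}(\bs^{(2)})]$ and $v:=\ell'-\Omega(\ell')$. Then
\[
F''=\Omega\Big(\sigma_i^{(a)}\big[\Psi''+2\Psi'v+\Psi\big(\ell''+v^2-\Omega(\ell''+v^2)\big)\big]\Big).
\]
On $[-1,1]$ we have $|y|\le\sqrt N$, $|y'|=N^{-1/2}$, $|r_{12}'|\le2/N$ and $|r_{12}''|\le2/N^2$. Direct differentiation gives
\[
|\Psi|\le C|y^{(1)}|,\quad|\Psi'|\le\frac C{\sqrt N},\quad|\Psi''|\le\frac CN,\quad
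|\ell'|\le\beta\frac{|y^{(1)}|+|y^{(2)}|}{\sqrt N},\quad|\ell''|\le\frac{2\beta}N .
\]
By H\"older's inequality, $|F''|\le CN^{-1}\omega(1+|y|^3)$. As $x$ varies, $y$ moves by at most $2/\sqrt N$, and the Boltzmann weights change by a bounded factor because $|\ell'|\le2\beta$. So the same bound holds for $\sup_x|F''|$, with the right side evaluated at the actual value of $\xi_i^P$.

Now sum \eqref{boolibp} over $i$, multiply by $N^{-1/2}$ and average. The total error in \eqref{ibp} is at most $CN^{-1/2}\mv{1+|y|^3}$. By symmetry among the noise patterns,
\[
\frac{\mv{|y|^3}}{\sqrt N}=\frac N{P-1}\Big\langle\sum_{\mu\ge2}|m_\mu|^3\Big\rangle
\le\frac N{P-1}\mv{X_N^2}^{1/2}\mv{\max\nolimits_{\mu\ge2}m_\mu^2}^{1/2},
\]
and this tends to zero by \eqref{RS} and \eqref{single}.

\end{document}
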